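# Clipped Weight Accounting for Private Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Matchings, flows and policies are often computed from weights that summarize personal data, and one person may affect every weight. Such computations are usually made differentially private by adding enough noise to publish all $d$ weights, although only the solution is published. We give an analysis based on the fact that a linear program depends on its weights only after they are clipped at its own dual prices. We prove that Gumbel noise of scale proportional to $\sqrt m$, rather than $\sqrt d$, suffices when a canonical dual solution has at most $m$ nonzero entries. For maximum-weight perfect matching on $n$ vertices, one call to an ordinary solver then has error $O(n^{3/2}\log n\sqrt{\log(1/\delta)}/\varepsilon)$, where the standard mechanisms give bounds of order at least $n^2$. A lower bound shows that this rate is optimal up to a constant factor. The same holds for our rates for matroid intersection and for linear programs in standard form.

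## 1. Introduction

Differential privacy (Dwork et al., 2006) has been studied for many optimization problems whose constraints are public and whose weights are private, including linear programs (Hsu et al., 2014), paths and matchings (Sealfon, 2016), and spanning trees (Pinot, 2018; Pagh et al., 2025). When the weights are totals of ratings, costs or rewards over a population, one person can move all of them at once. Neighboring inputs are then close in the $\ell_\infty$ norm.

This setting is well understood for problems that a greedy algorithm solves. In particular, the optimal error for spanning trees on $n$ vertices is $\tilde\Theta(n^{3/2})$, and it is attained by perturbing the weights once (Pagh et al., 2025). The proof follows the greedy algorithm one selection at a time. To our knowledge, it has been open whether the same rate is possible for perfect matching, and what the optimal rate is for linear programs. For perfect matching in dense graphs, both the Gaussian mechanism and the exponential mechanism (McSherry & Talwar, 2007) give $\tilde O(n^2)$.

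In this paper, we settle both questions with an idea from reinforcement learning. Fujita & Maeda (2018) observed that when a random action is clipped before it is used, its density can be replaced by a tail probability on the clipped region, which lowers the variance of the score. We apply this replacement to perturbed weights, with clipping bounds that depend on the weights themselves. In the resulting analysis, which we call clipped weight accounting, only the unclipped coordinates are charged for privacy. Linear programming duality shows that there are few of them.

## 2. Preliminaries

We consider a public nonempty polytope
$$
P=\{x\in\mathbb R^d_{\ge0}: A_ix=b_i\ (i\in I_=),\ A_ix\le b_i\ (i\in I_\le)\},\tag{1}
$$
where $A_i$ is a row of a matrix $A$. The number of rows may be exponential in $d$. We rescale so that $P\subseteq[0,1]^d$, and we write
$$
k=\max_{x\in P}\|x\|_1>0,\qquad \Lambda=\log(ed/k).
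$$
A mechanism $\mathcal M$ maps a private vector $w\in\mathbb R^d$ to a random point of $P$. Its error at $w$ is $\max_{x\in P}\langle w,x\rangle-\mathbb E\langle w,\mathcal M(w)\rangle$.

Two vectors are neighbors if $\|w-w'\|_\infty\le1$. The mechanism is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal M(w')\in E]\le e^\varepsilon\Pr[\mathcal M(w)\in E]+\delta$$
for all neighbors and all events $E$. For $\alpha>1$, the Rényi divergence between two densities is
$$D_\alpha(p'\|p)=\frac1{\alpha-1}\log\int (p')^\alpha p^{1-\alpha}.$$
The mechanism is $\rho$-zero-concentrated DP (zCDP) if $D_\alpha(\mathcal M(w')\|\mathcal M(w))\le\alpha\rho$ for all neighbors and all $\alpha>1$ (Bun & Steinke, 2016).

We use three standard facts (Mironov, 2017):

- Post-processing does not increase $D_\alpha$.
- The Kullback–Leibler (KL) divergence is at most $D_\alpha$.
- A bound $D_\alpha\le\eta$ for all neighbors implies $(\eta+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP.

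The Gumbel distribution with mean $w\in\mathbb R$ and scale $\sigma$ has distribution function and density
$$
\Pi_w(t)=\exp(-\lambda_we^{-t/\sigma}),\qquad
\pi_w(t)=\frac{\lambda_w}{\sigma}e^{-t/\sigma}\,\Pi_w(t),
$$
where $\lambda_w=e^{w/\sigma-\gamma_E}$ and $\gamma_E$ is Euler's constant. Let $Z$ have independent Gumbel coordinates with mean zero and scale $\sigma$. We study the mechanism
$$
\mathcal M_\sigma(w)=\arg\max_{x\in P}\langle c,x\rangle,\qquad c=w+Z.
$$
The maximizer is almost surely unique, because a tie between two vertices confines $c$ to a hyperplane.

Its error is easy to bound. If $x^*$ is optimal for $w$ and $X=\mathcal M_\sigma(w)$, then $\langle w,x^*-X\rangle\le\langle Z,X-x^*\rangle$. For $t\ge0$ and $x\in P$, we have $\langle Z,x\rangle\le kt+\sum_j(Z_j-t)_+$. Since $\Pr[Z_j>s]\le e^{-s/\sigma}$, taking $t=\sigma\log(d/k)$ gives
$$
\text{error of }\mathcal M_\sigma\ \le\ \mathbb E\max_{x\in P}\langle Z,x\rangle\ \le\ \sigma k\Lambda.\tag{2}
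$$
Our task is therefore to prove privacy for small $\sigma$.

## 3. Clipped Weight Accounting

Clipping $c$ from below at a vector $\tau$ hides the value of every coordinate with $c_j<\tau_j$. We first specify how $\tau$ may depend on $c$.

**Definition 3.1 (clipping rule).** Let $\tau:\mathbb R^d\to\mathbb R^d$ be a Borel map with $\tau(c)\ge c$ coordinatewise. Define
$$
B(c)=\{j:c_j=\tau_j(c)\},
$$
$$
F(c)=\{c':c'_j=c_j\text{ for }j\in B(c),\ c'_j<\tau_j(c)\text{ for }j\notin B(c)\}.
$$
We call $\tau$ a *clipping rule* if it is constant on $F(c)$ for every $c$. It has *size* $m$ if $|B(c)|\le m$ for Lebesgue-almost every $c$. The *view* of $c$ is the pair $(B(c),c_{B(c)})$.

The definition does not require that $B(c)$ can be found by inspecting the coordinates in sequence.

### 3.1. Scalar weights

We begin with one coordinate and a fixed value $t$. The likelihood is $\pi_w(t)$ if the coordinate is observed to equal $t$, and it is $\Pi_w(t)$ if the coordinate is clipped at $t$. The two cases enter the Rényi divergence differently.

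**Lemma 3.1.** *Let $w,w'\in\mathbb R$ and $\alpha>1$, and suppose that $u=(w'-w)/\sigma\ge-1/(2\alpha)$. Then $r=1+\alpha(e^u-1)$ is positive. With $w''=w+\sigma\log r$ and $h(u)=\alpha u-\log r$, we have for all $t$*
$$
\Pi_{w'}(t)^\alpha\,\Pi_w(t)^{1-\alpha}=\Pi_{w''}(t),\qquad
\pi_{w'}(t)^\alpha\,\pi_w(t)^{1-\alpha}=e^{h(u)}\pi_{w''}(t).
$$
*Moreover, $h(u)\le\alpha(\alpha-1)u^2$, and $h(u)\le\alpha(\alpha-1)u^2/2$ when $u\ge0$.*

The proof is given in the appendix.

Only an observed coordinate incurs the factor $e^{h(u)}$. The auxiliary mean $w''$ is the same in both cases and does not depend on $t$, which allows $t$ to be chosen from the data.

### 3.2. Vector weights

A clipping rule couples the coordinates of $c$. The likelihood of the view nevertheless has one factor for each coordinate of $w$.

**Lemma 3.2.** *Let $\tau$ be a clipping rule. Every Borel function that is constant on each $F(c)$, including $\tau$, is a Borel function of the view. For $c=w+Z$, the law $Q_w$ of the view has density*
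$$
L_w(B,s)=\prod_{j\in B}\pi_{w_j}(s_j)\prod_{j\notin B}\Pi_{w_j}\big(\tau_j(B,s)\big)\tag{3}
$$
*on the set of attainable views. The reference measure is the sum over $B$ of Lebesgue measure on $\mathbb R^B$.*

The proof is given in the appendix.

Together, Lemmas 3.1 and 3.2 give a bound in which $d$ does not appear.

**Lemma 3.3.** *Let $\tau$ be a clipping rule of size $m$.*

*(a) If $\|w'-w\|_\infty\le1$ and $1<\alpha\le\sigma/2$, then $D_\alpha(Q_{w'}\|Q_w)\le\alpha m/\sigma^2$.*

*(b) If $w'-w\in[0,\Delta]^d$, then $D_\alpha(Q_{w'}\|Q_w)\le\alpha m\Delta^2/(2\sigma^2)$ for all $\alpha>1$.*

*Proof.* In both cases, Lemma 3.1 applies to every coordinate with $u_j=(w'_j-w_j)/\sigma$. It gives a vector $w''$, independent of the view, such that
$$
L_{w'}(B,s)^\alpha L_w(B,s)^{1-\alpha}=\exp\Big(\sum_{j\in B}h(u_j)\Big)L_{w''}(B,s).
$$
By Lemma 3.2, $L_{w''}$ is a probability density. It is concentrated on $|B|\le m$ because $w''+Z$ is absolutely continuous. Integrating and using the bounds on $h$ proves both claims. ∎

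### 3.3. Dual prices

We now construct clipping rules from linear programs. Let $Y$ be a polyhedron, and suppose that
$$
\min\{\langle b,y\rangle:y\in Y,\ A^\top y\ge c\}\tag{4}
$$
has an optimal solution for every $c$. Fix a linear function $q$ that is nonnegative on $Y$. Among the optimal solutions of (4), take those that minimize $q$. They form a nonempty polyhedron, and we call its unique point of least Euclidean norm the *canonical solution* $y(c)$.

**Lemma 3.4.** *Suppose that $y(c)$ has at most $m$ nonzero entries for every $c$. Then $\tau(c)=A^\top y(c)$ is a clipping rule of size $m$, and $y$ is constant on each $F(c)$.*

The proof is given in the appendix.

The dual of maximizing $\langle c,x\rangle$ over (1) is (4) with $Y=\{y:y_i\ge0\text{ for }i\in I_\le\}$. It always has an optimal solution because $P$ is nonempty and bounded. We say that $P$ has *dual size* $m$ if the hypothesis of Lemma 3.4 holds for some description (1) and some $q$.

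**Theorem 3.1.** *Let $P$ have dual size $m$.*

*(a) Let $0<\varepsilon\le1$ and $\ell=\log(1/\delta)\ge1$. With $\sigma=\max\{\sqrt{6m\ell},6\ell\}/\varepsilon$, the mechanism $\mathcal M_\sigma$ is $(\varepsilon,\delta)$-DP.*

*(b) Suppose that $\|x\|_1$ is constant on $P$. With $\sigma=\sqrt{2m/\rho}$, the mechanism $\mathcal M_\sigma$ is $\rho$-zCDP.*

*In both cases, the error is at most $\sigma k\Lambda$ at every $w$.*

*Proof.* By complementary slackness, $x\in P$ is optimal for $c$ exactly when $x_j=0$ for $j\notin B(c)$ and $A_ix=b_i$ whenever $y_i(c)\ne0$. By Lemma 3.4, these conditions do not change on $F(c)$. The lexicographically first optimal vertex is thus a function of the view, and it almost surely equals the output. Hence the bounds of Lemma 3.3 apply to $\mathcal M_\sigma$.

For (a), take $\alpha=1+2\ell/\varepsilon\le3\ell/\varepsilon\le\sigma/2$. Then $\alpha m/\sigma^2\le\varepsilon/2$ and $\ell/(\alpha-1)=\varepsilon/2$.

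For (b), let $w,w'$ be neighbors. Adding the all-ones vector to $w'$ leaves the output law unchanged, and $w'+\mathbf 1-w\in[0,2]^d$. Lemma 3.3(b) gives $D_\alpha\le2\alpha m/\sigma^2=\alpha\rho$.

The error bound is (2). ∎

### 3.4. Implementation

The mechanism draws $d$ Gumbel variables and calls any exact solver once. The canonical solution and the function $q$ appear only in the analysis. Neither $\sigma$ nor the error bound depends on the magnitude of $w$ or the conditioning of $A$. The guarantee covers the solution and the view, but not the full vector $c$. We assume exact sampling of real-valued noise.

### 3.5. Extensions

The view also determines the dual solution, so we can treat private right-hand sides. Let $Y_0\subset\mathbb R^p$ be a nonempty polytope and let $a_1,\dots,a_d$ be public vectors. Suppose that we seek $z\in Y_0$ minimizing the largest violation
$$v_w(z)=\max_j\,(w_j-\langle a_j,z\rangle).$$
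Minimizing $v_c$ is an instance of (4) in the variables $(z,t)\in Y_0\times\mathbb R$, with objective $t$ and constraints $\langle a_j,z\rangle+t\ge c_j$. By Lemmas 3.3 and 3.4, its canonical solution $\hat z$ is $(\varepsilon,\delta)$-DP for the scale in Theorem 3.1(a) with $m=p+1$. Moreover,
$$
\mathbb E\,v_w(\hat z)-\min_{Y_0} v_w\le\mathbb E[\max_jZ_j-\min_jZ_j]\le\sigma(2\log d+1).
$$
The last step uses $\mathbb E\max_jZ_j=\sigma\log d$, and Jensen's inequality with $\mathbb Ee^{-Z_j/\sigma}=e^{\gamma_E}$.

The analysis also applies to online learning. For a fixed sequence $g_1,\dots,g_T\in[0,1]^d$, follow-the-perturbed-leader plays $x_t=\mathcal M_\sigma(\sum_{s<t}g_s)$. Its expected regret is at most
$$\mathbb E\max_{x\in P}\langle Z,x\rangle+\sum_t\mathbb E\langle g_t,x_{t+1}-x_t\rangle$$
by the be-the-leader inequality (Kalai & Vempala, 2005). If $P$ has dual size $m$, Lemma 3.3(b) and Pinsker's inequality bound each summand by $k\sqrt m/(2\sigma)$. With (2) and the best $\sigma$, the regret is at most $km^{1/4}\sqrt{2T\Lambda}$.

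### 3.6. Clipped score

Lemma 3.3 can be read as a statement about variance reduction. The score of (3) has coordinates
$$
\bar\psi_j=
\begin{cases}
\partial_{w_j}\log\pi_{w_j}(c_j)&\text{if }j\in B,\\
\partial_{w_j}\log\Pi_{w_j}(\tau_j)&\text{if }j\notin B.
\end{cases}
$$
This is the clipped score of Fujita & Maeda (2018), with dual prices as the lower bounds. Explicitly, $\sigma\bar\psi_j=\mathbf 1_{j\in B}-\lambda_{w_j}e^{-\tau_j/\sigma}$.

Differentiating $\int L_w=1$ once and twice shows that $\bar\psi$ has mean zero and diagonal covariance, with entries $\Pr[j\in B]/\sigma^2$. The differentiation is justified because the derivatives are locally dominated by a multiple of $L_{w-\mathbf 1}$. Clipping therefore lowers the total variance of the score from $d/\sigma^2$ to at most $m/\sigma^2$.

## 4. Error Rates

In this section, we apply Theorem 3.1 to particular problems and show that the resulting rates cannot be improved.

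### 4.1. Upper bounds

A polytope $\{x\ge0:Ax=b\}$ with $m$ equations has dual size $m$, since its dual has only $m$ variables. This covers bipartite matching and transportation problems. It also covers Markov decision processes with public dynamics and private rewards, whose occupancy measures satisfy one equation per state.

Other polytopes have exponentially many constraints but sparse canonical solutions.

**Lemma 4.1.** *The perfect matching polytope of a graph on $n$ vertices has dual size $3n$. The convex hull of the common bases of two matroids of rank $k$ has dual size $2k+3$. Both polytopes are assumed nonempty.*

The proof is given in the appendix.

Table 1 lists the consequences. For comparison, the Gaussian mechanism gives error $O(k\sqrt{d\Lambda/\rho})$, and the exponential mechanism over the vertices of a 0/1 polytope gives $O(k^2\Lambda/\sqrt\rho)$.

| Problem | Standard mechanisms | Theorem 3.1 |
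|---|---|---|
| Standard form, $m$ equations | $k\sqrt{d\Lambda}$ (Gaussian) | $k\sqrt m\,\Lambda$ |
| Perfect matching, $n$ vertices | $n^2\sqrt{\log n}$ | $n^{3/2}\log n$ |
| Common bases, rank $k$ | $\min\{k\sqrt{d\Lambda},\,k^2\Lambda\}$ | $k^{3/2}\Lambda$ |

*Table 1. Upper bounds on the error, omitting constants and privacy parameters.*

### 4.2. Lower bounds

The next theorem applies to all mechanisms, including inefficient ones and those with fractional outputs.

**Theorem 4.1.** *Let $N\ge e^{18}$. Let $P$ be either a product of $k$ probability simplices with $N$ coordinates each, or the perfect matching polytope of $K_{N,N}$, in which case $k=N$.*

*(a) If $\rho\le k/100$, every $\rho$-zCDP mechanism has error at least $k^{3/2}\log N/(50\sqrt\rho)$ at some $w$.*

*(b) If $0<\varepsilon\le1$, $\delta\le\varepsilon^2/k$ and $4\le\ell=\log(1/\delta)\le k/200$, every $(\varepsilon,\delta)$-DP mechanism has error at least $k^{3/2}\sqrt\ell\,\log N/(600\varepsilon)$ at some $w$.*

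The proof is given in the appendix.

A product of simplices is in standard form with $m=k$ and $d=kN$. It is also the common base polytope of two copies of a partition matroid. Thus all three rates in Table 1 are attained up to constants. For matching, we obtain the following.

**Corollary 4.1.** *Let $n$ be even and sufficiently large, let $0<\varepsilon\le1$, and let $e^{-n/400}\le\delta\le\varepsilon^2/n$. The optimal worst-case error of $(\varepsilon,\delta)$-DP maximum-weight perfect matching on $n$-vertex graphs is*
$$
\Theta\!\left(\frac{n^{3/2}\log n\,\sqrt{\log(1/\delta)}}{\varepsilon}\right).
$$
*Under $\rho$-zCDP with $\rho\le n/200$, it is $\Theta(n^{3/2}\log n/\sqrt\rho)$. Both rates are attained with one call to a non-private matching algorithm.*

## 5. Related Work

The closest result is that of Pagh et al. (2025) for spanning trees, and $\mathcal M_\sigma$ is essentially their mechanism applied to other polytopes. They identify its output with a sequence of exponential mechanisms, as Durfee & Rogers (2019) did for top-$k$ selection. Qiao et al. (2021) analyzed top-$k$ selection with one round of Laplace noise. These analyses are specific to problems with a greedy solution. Ours requires a sparse dual certificate and no procedure for finding it.

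Sealfon (2016) studied private matchings, and Hsu et al. (2014) studied private linear objectives, with neighbors defined in the $\ell_1$ norm. There the whole noisy vector can be released with noise independent of $d$. Hsu et al. also treated private right-hand sides in the $\ell_\infty$ norm. Their bound is logarithmic in the number of variables but grows with the width of the program, so it is incomparable with the width-free bound of Section 3.5.

Karp (1987) and Dyer et al. (1986) used the fact that, given an optimal basis and its costs, the other costs of a random linear program are independent and truncated at the dual prices. Their aim was to bound the expected optimum. Lemmas 3.2 and 3.4 express this fact as a likelihood, for canonical solutions in place of bases. Related ideas are likelihoods on stopping sets of Poisson processes (Zuyev, 1999) and the influence bound of O'Donnell & Servedio (2007) for decision trees. Lemma 4.1 uses classical uncrossing arguments (Schrijver, 2003). Theorem 4.1 adapts the fingerprinting argument for selection and the group privacy argument of Steinke & Ullman (2017; 2016).

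For follow-the-perturbed-leader on general $k$-sparse decision sets, the known regret bound is $O(k^{3/2}\sqrt{T\log d})$ (Cohen & Hazan, 2015; Neu & Bartók, 2016). Section 3.5 lowers the exponent of $k$ to $5/4$ when $m=O(k)$. Methods that project onto $P$ attain the exponent $1$ at a higher cost per round (Koolen et al., 2010).

## 6. Discussion

The privacy cost of solving a perturbed linear program is controlled by the number of weights that reach their dual prices. Replacing the other densities by tail probabilities turns this observation into a Rényi divergence bound. It yields the optimal worst-case error for perfect matching, matroid intersection and programs in standard form, with no change to the solver.

The bound depends on the dual size rather than directly on the size of a solution. It gives no improvement when the dual size is of order $d$. We leave open whether an optimization oracle alone suffices for error $\tilde O(k^{3/2})$ on every family of $k$-element sets, and how to treat a private constraint matrix.

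## Appendix

### Lemma 3.1 (scalar identities)

*Proof.* We have $r\ge1+\alpha u\ge1/2$. Since $\lambda_{w'}=e^u\lambda_w$ and $\lambda_{w''}=r\lambda_w$,
$$
\alpha\lambda_{w'}+(1-\alpha)\lambda_w=\lambda_{w''},\qquad
\lambda_{w'}^\alpha\lambda_w^{1-\alpha}=e^{h(u)}\lambda_{w''}.
$$
The first equation gives the identity for $\Pi$, and the two together give the identity for $\pi$.

Next, $h(0)=0$ and
$$
h'(u)=\alpha-\frac{\alpha e^u}{r}=\alpha(\alpha-1)\frac{e^u-1}{r}.
$$
For $u\ge0$, we have $r\ge e^u$, so $h'(u)\le\alpha(\alpha-1)(1-e^{-u})\le\alpha(\alpha-1)u$. For $-1/(2\alpha)\le u\le0$, we have $|e^u-1|\le|u|$ and $r\ge1/2$, so $|h'(u)|\le2\alpha(\alpha-1)|u|$. Integrating from zero gives the bounds on $h$. ∎

### Lemma 3.2 (likelihood of the view)

*Proof.* We first show that the vectors with the same view as $c$ are exactly those of $F(c)$. Note that $c\in F(c)$. If $c'\in F(c)$, then $\tau(c')=\tau(c)$, so $B(c')=B(c)$ and the views agree.

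Conversely, suppose that $c$ and $c'$ both have view $(B,s)$. For a positive integer $i$, let $c^{(i)}(B,s)$ equal $s$ on $B$ and $-i$ elsewhere. For large $i$, this vector belongs to both $F(c)$ and $F(c')$. Hence $\tau(c)=\tau(c')$, and $c'\in F(c')=F(c)$.

The set of $s$ for which $(B,s)$ is attainable is $\bigcup_i\{s:B(c^{(i)}(B,s))=B\}$, which is Borel. If a Borel function $f$ is constant on each $F(c)$, then $f(c)=\lim_if(c^{(i)}(B,s))$, which is a Borel function of the view.

Finally, fix $B$ and an attainable $s$. A vector with $c_B=s$ has view $(B,s)$ exactly when $c_j<\tau_j(B,s)$ for all $j\notin B$. Integrating $\prod_j\pi_{w_j}(c_j)$ over these coordinates gives (3) by Fubini's theorem. For $B=\emptyset$, the space $\mathbb R^B$ is a single point of unit mass. ∎

### Lemma 3.4 (dual prices form a clipping rule)

*Proof.* The graph of $y(\cdot)$ is defined by a first-order formula in polynomial inequalities. The map is therefore semialgebraic, and hence Borel. Feasibility gives $\tau(c)\ge c$.

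The canonical solution is the unique feasible point that minimizes
$$
K(y)=\big(\langle b,y\rangle,\ q(y),\ \|y\|_2^2\big)
$$
in lexicographic order. Let $c'\in F(c)$, $y=y(c)$ and $y'=y(c')$, and suppose that $y'\ne y$. Since $y$ is feasible for $c'$, we have $K(y')<K(y)$.

For $0<\theta\le1$, let $y_\theta=(1-\theta)y+\theta y'\in Y$. The first two entries of $K$ are linear and the third is convex, so $K(y_\theta)<K(y)$. For $j\in B(c)$, both $y$ and $y'$ satisfy the $j$th constraint for $c$, because $c'_j=c_j$. For $j\notin B(c)$, the point $y$ satisfies it strictly. Thus $y_\theta$ is feasible for $c$ when $\theta$ is small, contradicting the choice of $y$. Hence $y$ and $\tau$ are constant on $F(c)$.

It remains to bound the size. Let $J$ be the support of $y(c)$ and let $B=B(c)$. Then $c_B=(A^\top y(c))_B$ lies in the span of the rows $A_i$, $i\in J$, restricted to $B$. This span has dimension at most $m$. If $|B|>m$, the condition confines $c$ to a null set. There are finitely many pairs $(B,J)$, so $|B(c)|\le m$ almost everywhere. ∎

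### Lemma 4.1 (dual sizes)

*Proof.* We start with matchings. Fix a vertex $v_0$ of the vertex set $V$, and let $\mathcal O$ be the family of odd subsets of $V\setminus\{v_0\}$. Write $\partial S$ for the set of edges with exactly one end in $S$. By Edmonds (1965), the perfect matching polytope is
$$
\{x\ge0:\ x(\partial\{v\})=1\ (v\in V),\ x(\partial S)\ge1\ (S\in\mathcal O)\}.
$$
Odd sets containing $v_0$ can be omitted because their complements are odd and define the same cuts. The dual minimizes $\sum_vy_v-\sum_Sz_S$ over $y\in\mathbb R^V$ and $z\ge0$, subject to
$$
y_u+y_v-\sum_{S:\,uv\in\partial S}z_S\ge c_{uv}\qquad\text{for every edge }uv.
$$
Take $q=\sum_Sz_S|S|(n-|S|)$. The coefficient of $z_S$ is the size of $\partial S$ in the complete graph.

Suppose that the canonical solution has $z_S,z_T>0$, with $S\cap T$, $S\setminus T$ and $T\setminus S$ all nonempty. Let $E(U,U')$ denote the edges between $U$ and $U'$. In the complete graph,
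$$
\begin{aligned}
\mathbf 1_{\partial S}+\mathbf 1_{\partial T}
&=\mathbf 1_{\partial(S\cap T)}+\mathbf 1_{\partial(S\cup T)}+2\cdot\mathbf 1_{E(S\setminus T,\,T\setminus S)}\\
&=\mathbf 1_{\partial(S\setminus T)}+\mathbf 1_{\partial(T\setminus S)}+2\cdot\mathbf 1_{E(S\cap T,\,V\setminus(S\cup T))}.
\end{aligned}
$$
The last term of each line is nonzero, in the second line because $v_0\notin S\cup T$.

If $|S\cap T|$ is odd, then $S\cap T$ and $S\cup T$ belong to $\mathcal O$. Otherwise, $S\setminus T$ and $T\setminus S$ do. Subtract $\min\{z_S,z_T\}$ from $z_S$ and $z_T$, and add it to both sets of the corresponding pair. This preserves feasibility and the objective while strictly decreasing $q$, a contradiction.

The support of $z$ is therefore a laminar family of nonempty sets, so it has fewer than $2n$ members. With the $n$ vertex variables, there are at most $3n$ nonzero entries.

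We turn to two matroids on $[d]$ with rank functions $r_1,r_2$. By Edmonds (1970), their common base polytope is
$$
\{x\ge0:\ x([d])=k,\ x(S)\le r_i(S)\ (S\subseteq[d],\ i=1,2)\}.
$$
The dual minimizes $ky_0+\sum_{i,S}r_i(S)z^i_S$ over $y_0\in\mathbb R$ and $z\ge0$, subject to $y_0+\sum_i\sum_{S\ni j}z^i_S\ge c_j$ for all $j$. Take $q=\sum_{i,S}z^i_S(d^2-|S|^2)$.

Suppose that the support of $z^i$ contains incomparable sets $S,T$. Moving equal mass from them to $S\cap T$ and $S\cup T$ preserves the left side of every constraint. It does not increase the objective, by submodularity. It strictly decreases $q$, since
$$
|S\cap T|^2+|S\cup T|^2-|S|^2-|T|^2=2|S\setminus T|\,|T\setminus S|>0.
$$
Hence the support of $z^i$ in the canonical solution is a chain.

If two sets $S\subsetneq T$ in this chain have equal rank, moving mass from $S$ to $T$ preserves feasibility and the objective and again decreases $q$. The ranks along the chain are therefore distinct, and it has at most $k+1$ members. The two chains and $y_0$ give at most $2k+3$ nonzero entries. ∎

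### Theorem 4.1 (lower bounds)

*Proof.* For both polytopes, $d=kN$, and every $x\in P$ satisfies $\|x\|_1=k$ and $\|x\|_2^2\le k$. Write $L=\log N$, and set
$$
(g,\zeta)=
\begin{cases}
(1,\ \sqrt{2\rho})&\text{in case (a)},\\
(\lfloor\ell/(4\varepsilon)\rfloor,\ 2\sqrt\ell)&\text{in case (b)},
\end{cases}
\qquad R=\frac{3g\sqrt k}{20\zeta}.
$$
The hypotheses give $g\ge1$ and $\zeta\le\sqrt{k/50}$, so $R\ge g$.

Let $W'$ have independent Laplace coordinates with density $e^{-|t|/R}/(2R)$. Let $\xi$ be an independent uniform sign vector, and set $W=W'+g\xi$. Write $X=\mathcal M(W)$ and $X'=\mathcal M(W')$. We bound the error averaged over $W$.

We first show that privacy implies
$$
\mathbb E\langle\xi,X\rangle\le\zeta\sqrt k.\tag{5}
$$
Since $X'$ is independent of $\xi$, we have $\mathbb Ee^{s\langle\xi,X'\rangle}\le e^{s^2k/2}$ for all $s$.

In case (a), the KL divergence of the law of $(W',\xi,X)$ from that of $(W',\xi,X')$ is at most $\rho$. The Donsker–Varadhan inequality gives $s\,\mathbb E\langle\xi,X\rangle\le\rho+s^2k/2$. Taking $s=\sqrt{2\rho/k}$ proves (5).

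In case (b), let $a=\ell/4\ge1$. Chaining the privacy inequality over $g$ neighbors gives the multiplicative factor $e^{g\varepsilon}\le e^a$ and an additive term of at most
$$
ge^a\delta\le\frac{e^{2a}\delta}{\varepsilon}=\frac{\sqrt\delta}{\varepsilon}\le\frac1{\sqrt k}.
$$
Applying this for fixed $(W',\xi)$ and averaging, we obtain for $s\ge0$
$$\Pr[\langle\xi,X\rangle>s]\le e^{a-s^2/(2k)}+1/\sqrt k.$$
We integrate over $[0,k]$, bounding the probability by one for $s\le\sqrt{2ka}$. This gives
$$
\mathbb E\langle\xi,X\rangle\le\sqrt{2ka}+\sqrt{\pi k/2}+\sqrt k\le4\sqrt{ka}=\zeta\sqrt k.
$$

Next, we bound the weight that the mechanism collects. Bayes' rule gives
$$
\mathbb E[\xi_j\mid W]=\tanh\big(\mathrm{clip}(W_j,-g,g)/R\big),
$$
where $\mathrm{clip}(t,-g,g)=\max\{-g,\min\{t,g\}\}$. Let $X_+=\sum_{j:W_j\ge g}X_j$. Since $X$ and $\xi$ are conditionally independent given $W$,
$$
\mathbb E\langle\xi,X\rangle\ge\tanh(g/R)\,(2\,\mathbb EX_+-k).
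$$
As $g/R\le1$, we have $\tanh(g/R)\ge3g/(4R)=5\zeta/\sqrt k$. With (5), this yields $\mathbb EX_+\le3k/5$. For every $j$,
$$
W_j\le g+RL\,\mathbf 1_{W_j\ge g}+(W'_j-RL)_+,
\qquad \mathbb E(W'_j-RL)_+=\frac{R}{2N}.
$$
Multiplying by $X_j\in[0,1]$ and summing gives
$$
\mathbb E\langle W,X\rangle\le kg+\tfrac35kRL+\tfrac12kR\le kR\big(\tfrac35L+\tfrac32\big).\tag{6}
$$

Finally, we bound the optimum from below. Write $W'_j=R(U_j-U'_j)$ with independent standard exponential variables. Among any $i$ fixed coordinates, the one with the largest $U_j$ has expected weight
$$R\Big(\sum_{t=1}^i\frac1t-1\Big)\ge R(\log i-1).$$
For the product of simplices, we make this choice in each block. For $K_{N,N}$, we process the rows in order and make this choice among the unused columns, which are independent of the current row. Since $\log N!\ge N(L-1)$, both constructions give
$$
\mathbb E\max_{x\in P}\langle W,x\rangle\ge kR(L-2).\tag{7}
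$$

By (6), (7) and $L\ge18$, the average error is at least
$$
kR\big(\tfrac25L-\tfrac72\big)\ge\frac{kRL}{5}=\frac{3g\,k^{3/2}L}{100\,\zeta}.
$$
Some $w$ has at least this error. Substituting $g/\zeta=1/\sqrt{2\rho}$ proves (a). In case (b), $g\ge\ell/(8\varepsilon)$, so $g/\zeta\ge\sqrt\ell/(16\varepsilon)$, which proves (b). ∎
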